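\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title{Identity Testing Below the Learning Bound:\\ Easy References in Every Class of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A class of distributions whose Hellinger metric entropy at scale $\Theta(\eps)$ is $K$ can be learned to distance $\eps$ from $O(K/\eps^2)$ samples. Canonne, Diakonikolas, Kane and Stewart showed that testing identity to a given member can be essentially as expensive, already for tree-structured Bayesian networks. They suggested that such hard references are exceptional. We prove two general forms of this suggestion.

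First, for any class on a finite domain and any $r\ge\eps$, each member lies within R\'enyi-$\frac12$ divergence $r^2$ of a member whose identity can be tested against the whole class, at total variation distance $\eps$, with
\[
O\bigl(K/r^2+\sqrt K/\eps^2+K^{2/3}/\eps^{4/3}\bigr)
\]
samples. Each term is necessary for some class. The result covers Bayesian networks with unknown structure, hidden nodes and arbitrary tables.

Second, consider a class of at most $e^K$ distributions in which the log-likelihood ratio of nearby members is subexponential at the scale of their Hellinger distance. Then the maximum likelihood estimate from $\tilde O(\sqrt K/\eps^2+K/\eps)$ samples of any member is, with high probability, testable with the same number of samples. All our results concern sample complexity and not running time.
\end{abstract}

\section{Introduction}

\subsection{Background}

In identity testing we are given a reference distribution $Q$ and samples from an unknown $P$. We must decide whether $P=Q$ or $P$ is $\eps$-far from $Q$. One solution is to learn $P$ and compare it with $Q$, and the problem is interesting because this is often wasteful. On a domain of size $N$, learning takes $\Theta(N/\eps^2)$ samples, while testing takes $\Theta(\sqrt N/\eps^2)$ (see~\cite{VV17}).

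In high dimension both numbers are prohibitive, so one assumes that $P$ and $Q$ belong to a class $\C$, such as a family of graphical models. For learning there is a bound that applies to every class: if $\C$ has a sufficiently fine cover of size $e^K$, then $O(K/\eps^2)$ samples suffice~\cite{LC73,Bir83}. Improvements for testing have been obtained one family at a time.

\subsection{This Work: How Common Are Hard References?}

Canonne, Diakonikolas, Kane and Stewart~\cite{CDKS} asked when graphical models can be tested with fewer samples than it takes to learn them. They found that the answer depends on the reference. Among tree-structured Bayesian networks (Bayes nets) on $n$ nodes, testing identity to the uniform distribution needs $\Omega(n/\eps^2)$ samples, which is essentially the cost of learning. Thus no improvement holds for all classes and all references.

They also showed that a small change in the reference can remove the difficulty. Suppose that $Q$ has in-degree $d$, is balanced, and is $\gamma$-non-degenerate, meaning that certain conditional independences fail by a margin $\gamma$. If $P$ is promised to have no more edges than $Q$, then
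\begin{equation}\label{eq:cdks}
O\bigl((2^d+d\log n)/\gamma^2+2^{d/2}\sqrt n/\eps^2\bigr)
\end{equation}
samples suffice. From this they suggested that their lower bound is atypical.

The tester behind~\eqref{eq:cdks} first verifies the graph and then compares conditional probabilities. Neither step is available when some nodes are hidden, or when the model has no graph at all. We ask whether the phenomenon survives.

\begin{question}\label{q:main}
Let $\C$ be an arbitrary class of distributions. Is every member of $\C$ near a member that can be tested with far fewer than $K/\eps^2$ samples? Are references obtained by fitting a model to data of this kind?
\end{question}

It is not evident that a class contains even one such member. We answer the first part affirmatively, with the optimal tradeoff between the size of the change and the number of samples. We answer the second part affirmatively under a tail condition, which cannot simply be dropped.

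\subsection{Related Work}

\paragraph{Computer Science}
For Bayes nets of unknown structure, testers valid for all references appear in~\cite{CDKS,DP17,CY24,CPSY26}. They use at least linearly many samples in $n$, as they must. The lower bound for the uniform reference was raised to $\Omega(2^{d/2}n/\eps^2)$, for $d$ up to a small multiple of $\log n$, in~\cite{BCY22}. For the class of all distributions, the dependence of the sample complexity on the reference was studied by Valiant and Valiant~\cite{VV17}.

\paragraph{Statistics}
Gerber and Polyanskiy~\cite{GP24} observed a quadratic relation between the costs of testing and estimation in several classical models. Jia and Polyanskiy~\cite{JP25} showed that it fails for a convex set of Gaussian means, and proved one direction of it, a lower bound for testing, for orthosymmetric convex sets. In the Gaussian model it is also known that extremal references can be unusually easy, for ellipsoids~\cite{WW20} and for cones~\cite{WWG19}. We know of no earlier bound below $K/\eps^2$ that applies to some reference in every class.

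\subsection{Basic Notation and Definitions}

Distributions live on a finite set $\Omega$, whose size never enters our bounds. We write $P^m$ for the law of $m$ independent samples, and
\[
\dtv(P,Q)=\tfrac12\|P-Q\|_1,\qquad h(P,Q)=\|\sqrt P-\sqrt Q\|_2,\qquad \rho(P,Q)=-2\ln\sum_x\sqrt{P(x)Q(x)}.
\]
Thus $h$ is the unnormalized Hellinger distance and $\rho$ is the R\'enyi divergence of order $\frac12$. The latter is comparable to $h^2$ when it is small, and it is additive over independent coordinates. A class has \emph{entropy at most $K$ at scale $\delta$} if it is covered by at most $e^K$ balls of $h$-radius $\delta$. Throughout, $K\ge1$ and $0<\eps\le1$.

\begin{definition}
A member $Q\in\C$ is \emph{$(m,\eps)$-testable} if there is a test on $m$ samples that accepts $Q$ with probability at least $2/3$, and rejects each $P\in\C$ with $\dtv(P,Q)>\eps$ with probability at least $2/3$. It is \emph{$(m,\eps)$-testable in Hellinger distance} if this holds with $h$ in place of $\dtv$. The second requirement is the stronger one.
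\end{definition}

\section{Our Results and Techniques}

\subsection{Main Results}

Our main theorem assumes nothing about the class beyond its entropy.

\begin{theorem}[Easy References Near Every Member]\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $\C$ have entropy at most $K$ at scale $c_0\eps$, let $Q_0\in\C$, and let $r\ge\eps$.
\begin{enumerate}
\item[(i)] Some $Q\in\C$ with $\rho(Q,Q_0)\le r^2$ is $(m,\eps)$-testable for
\[
m=O\Bigl(\frac K{r^2}+\frac{\sqrt K}{\eps^2}+\frac{K^{2/3}}{\eps^{4/3}}\Bigr).
\]
\item[(ii)] Some $Q\in\C$ with $\rho(Q,Q_0)\le r^2$ is $(m,\eps)$-testable in Hellinger distance for $m=O(K/r^2+K^{2/3}/\eps^2)$.
\end{enumerate}
\end{theorem}

To interpret this, take a class of size $e^K$ and a sample size $m\ge K$. Learning has accuracy $O(\sqrt{K/m})$. Within that distance of \emph{every} member there is a reference that can be tested to accuracy $O(K^{1/4}/\sqrt m)$. This is the quadratic saving in $K$ familiar from unstructured distributions. For constant $\eps$, the theorem says that \emph{every class contains a member that is testable with $O(K^{2/3})$ samples}.

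The exponent $2/3$ is not a loss in the analysis.

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that for all $K\ge1$, $\eps\le\eps_0$ and $r\ge\eps$ the following holds. For each part of Theorem~\ref{thm:main} there are a class of size at most $e^K$ and a member $Q_0$ for which the bound on $m$ is optimal up to a constant factor, whichever $Q$ with $\rho(Q,Q_0)\le r^2$ is chosen. The terms that do not involve $r$ are attained by classes in which every member is that hard.
\end{theorem}

For Bayes nets, Theorem~\ref{thm:main} gives the following.

\begin{corollary}[Bayes Nets with Unknown Structure and Hidden Nodes]\label{cor:bn}
Let $\C$ be any family of distributions, each of which is the marginal, on a fixed set of observed nodes, of a Bayes net over $\{0,1\}^n$ with in-degree at most $d$. For every $Q_0\in\C$ and $\gamma\ge\eps/\sqrt n$, some $Q\in\C$ with $\rho(Q,Q_0)\le\gamma^2n$ is $(m,\eps)$-testable for
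\[
m=O\Bigl(\frac{2^d}{\gamma^2}+\frac{2^{d/2}\sqrt n}{\eps^2}+\frac{(2^dn)^{2/3}}{\eps^{4/3}}\Bigr)\cdot\log\frac{2n}\eps .
\]
\end{corollary}

A divergence of order $\gamma^2n$ is the cost of moving every table entry of a balanced net by $\gamma$. The first two terms therefore have the same form as~\eqref{eq:cdks}, but no balancedness, identifiability or promise on the number of edges is needed. For constant $d$ and $\eps$, a divergence of $n^{-2/3}$ per node yields a reference testable with $O(n^{2/3}\log n)$ samples. On the other hand, \eqref{eq:cdks} comes with an explicit condition on $Q$ and, for fixed $d$, an efficient tester. Our result has neither.

Theorem~\ref{thm:main} is an existence statement. It does not say that $Q_0$ itself is easy, or that most members are. Our second result shows that, in regular classes, ordinary model fitting lands on easy references.

\begin{definition}
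Let $\Lambda\ge1$. A class is \emph{$\Lambda$-regular} if its members have full support and, for all distinct members $P,Q$ with $h(P,Q)\le1/\Lambda$,
\[
\E_Q\exp\Bigl(\frac{|\ln(P/Q)|}{\Lambda\,h(P,Q)}\Bigr)\le2 .
\]
\end{definition}

\begin{theorem}[Fitted Models Are Easy]\label{thm:mle}
There is an absolute constant $C$ with the following property. Let $\C$ be $\Lambda$-regular with $|\C|\le e^K$, and let
\[
m\ge C\bigl(\sqrt K/\eps^2+\Lambda K\ln(m)/\eps\bigr).
\]
Draw $m$ samples from any $Q_0\in\C$. With probability at least $1-e^{-K}$, every maximum likelihood estimate in $\C$ is $(m,\eps)$-testable in Hellinger distance.
\end{theorem}

\begin{corollary}\label{cor:mle}
Fix $d$ and $c>0$. Consider the Bayes nets over $\{0,1\}^n$ whose table entries are $\beta$-bit numbers in $[c,1-c]$. Let the graph range either over all DAGs of in-degree at most one, or over all DAGs of in-degree at most $d$ consistent with a given node order. Then Theorem~\ref{thm:mle} applies with $\Lambda=O_{c,d}(1)$ and $K=O_d(n(\beta+\log n))$.
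\end{corollary}

For example, take $\beta=\Theta(\log(n/\eps))$ and fit a tree to $\tilde O(\sqrt n/\eps^2+n/\eps)$ uniform samples. The fitted tree can be tested with that many samples, although the distribution that produced the data needs $\Omega(n/\eps^2)$.

\subsection{Techniques}

Let $D$ be a strongly convex functional on distributions. If $D(P)\le D(Q)$ and $P$ is far from $Q$, then the gradient of $D$ at $Q$ has a noticeably smaller mean under $P$ than under $Q$. The comparison of entropies in~\cite{CDKS,CY24} is of this kind. It suggests taking $Q$ to be the member farthest from $Q_0$. To keep the variance of the gradient small we must stay in a neighborhood of $Q_0$, but then the alternatives just outside that neighborhood are lost.

We replace the hard boundary by a \emph{barrier that can be measured}. This is a function $F\ge2D$ that is small at $Q_0$ and is the mean of a low-variance statistic. It need not approximate $D$ well. We minimize $F-D$ over the class. An alternative then either has a larger barrier, which we can observe, or does not have a larger $D$, in which case the gradient exposes it.

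The gradient must be clipped, and a single clipping level gives part~(ii) of Theorem~\ref{thm:main}. For part~(i) we use a sequence of levels and move the center after each one. This iteration follows the smooth variational principle of Borwein and Preiss~\cite{BP87}.

Theorem~\ref{thm:mle} has a different proof. A likely output $Q$ of maximum likelihood has probability at least $e^{-2K}$ of maximizing the likelihood of its own samples. The tester edits its input so that this event occurs, using Marton's sequential coupling~\cite{Mar86}. If the input comes from $P$, the edits must cancel the evidence for $P$, and so they reveal a direction in which $P$ differs from $Q$.

\subsection{Organization}

Section~\ref{sec:prelim} introduces the clipped divergence. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:lower}. Section~\ref{sec:mle} proves Theorem~\ref{thm:mle}, and Section~\ref{sec:bn} derives the two corollaries.

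\section{Preliminaries}\label{sec:prelim}

We write $\Eh$ for the average over the $m$ samples, and $y_\pm=\max(\pm y,0)$.

\paragraph{Relations between Distances}
We use the standard facts that $\dtv\le h$, that $h^2\le\rho$, and that $\rho\le2h^2$ when $h\le1$. We also use $h^2(P^m,Q^m)\le m\,h^2(P,Q)$ and $2\dtv\le\sqrt{\chi^2}$, and the inequality $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$.

\paragraph{A Clipped Divergence}
Fix a distribution $R$, the \emph{center}, and a \emph{level} $t\ge2$. For $g\colon\Omega\to[-t,t]$ let
\[
L_g(P)=\E_P[g]-\E_R[e^g-1],\qquad D(P)=\max_gL_g(P)\ge0 .
\]
This is the variational formula for KL divergence~\cite{NWJ10}, restricted to bounded functions. The maximum is attained at Huber's clipped log-likelihood ratio~\cite{Hub65}. That is, the maximizer $g_P$ is $\ln(P/R)$ clipped to $[-t,t]$, with $g_P=t$ where $R=0$. Put
\[
B(P,Q)=D(P)-L_{g_Q}(P)\ge0,\qquad \mathcal G(Q)=\{x:|g_Q(x)|\le t-1\}.
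\]

\begin{lemma}\label{lem:clip}
For all distributions $P,Q$:
\begin{enumerate}
\item[(a)] $\E_P[g_P^2]\le3tD(P)$ and $\E_P[g_Q^2]\le6t\,(D(P)+B(P,Q))$.
\item[(b)] $\sqrt{D(P)}\le\sqrt{D(Q)}+\sqrt{3t}\;h(P,Q)$.
\item[(c)] $Q(\Omega\setminus\mathcal G(Q))\le12D(Q)/t$, and $\displaystyle B(P,Q)\ge\frac14\sum_{\mathcal G(Q)}\frac{(P-Q)^2}{P+Q}$.
\item[(d)] If $D(Q)\le t/48$, then $\rho(Q,R)\le28D(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|g|\le t$ and $z=g_P-g$. The contribution of a point $x$ to $D(P)-L_g(P)$ is
\begin{equation}\label{eq:pointwise}
Pz-Re^{g_P}(1-e^{-z})\ \ge\ P\,(z-1+e^{-z})\ \ge\ \frac{Pz^2}{3t}.
\end{equation}
For the first inequality there are three cases. If $|g_P|<t$, then $Re^{g_P}=P$. If $g_P=t$, then $Re^{g_P}\le P$ and $z\ge0$. If $g_P=-t$, then $Re^{g_P}\ge P$ and $z\le0$. The second inequality follows from $z^2\le(2+z_+)(z-1+e^{-z})$ and $z\le2t$. Now take $g=0$ and $g=g_Q$, and use $g_Q^2\le2g_P^2+2(g_P-g_Q)^2$.

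(b) Write $D(P)=\sum_x\varphi_x(P(x))$, where $\varphi_x(p)=\max_{|y|\le t}\{py-R(x)(e^y-1)\}$. The function $\varphi_x$ is continuously differentiable, and $\varphi_x'(P(x))=g_P(x)$. By~\eqref{eq:pointwise} with $g=0$, we have $p\,\varphi_x'(p)^2\le3t\varphi_x(p)$. Hence $\sqrt{\varphi_x(p)}$ is $\sqrt{3t}$-Lipschitz as a function of $\sqrt p$. The triangle inequality in $\ell_2$ finishes the proof.

(c) The first claim follows from (a) and Markov's inequality, since $t-1\ge t/2$. For the second, let $z=(P-Q)/(2(P+Q))$ on $\mathcal G(Q)$ and $z=0$ elsewhere. Then $|g_Q+z|\le t$, and $Re^{g_Q}=Q$ on $\mathcal G(Q)$. Since $e^z-1\le z+z^2$,
\[
B(P,Q)\ge L_{g_Q+z}(P)-L_{g_Q}(P)\ge\sum_{\mathcal G(Q)}\bigl((P-Q)z-Qz^2\bigr)\ge\frac14\sum_{\mathcal G(Q)}\frac{(P-Q)^2}{P+Q}.
\]

(d) The same calculation for $L_z(Q)$, with $z=(Q-R)/(2(Q+R))$, gives $h^2(Q,R)\le4D(Q)$. This settles the case $D(Q)\le1/4$. Otherwise, \eqref{eq:pointwise} with $g=0$ gives $\E_Q[(g_Q)_+]\le D(Q)+1$. By Markov's inequality and (c), the points of $\mathcal G(Q)$ with $g_Q\le4(D(Q)+1)$ have $Q$-mass at least $1/2$. Hence $\sum\sqrt{QR}\ge\frac12e^{-2(D(Q)+1)}$, and $\rho(Q,R)\le4D(Q)+6\le28D(Q)$.
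\end{proof}

\section{Easy References in Arbitrary Classes}\label{sec:main}

\subsection{A Barrier Statistic}

The next lemma is the only place in the proof where the entropy of $\C$ is used.

\begin{lemma}\label{lem:barrier}
Let $\C$ have entropy at most $K$ at scale $\delta$. For every center $R$, level $t\ge2$ and sample size $m$, there is a statistic $S\colon\Omega^m\to[0,\infty)$ whose mean $F(P)=\E_{P^m}[S]$ satisfies:
\begin{enumerate}
\item[(a)] $F(R)\le704\,(K/m+t\delta^2)$;
\item[(b)] $F(P)\ge2D(P)$ for all $P\in\C$;
\item[(c)] $\Var_{P^m}[S]=O(tF(P)/m)$ for all $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The covering balls $\mathcal B_i$ are convex and compact. As in the tests of Le Cam and Birg\'e, we use a least favorable point of each. Let $P_i$ minimize $D$ over $\mathcal B_i$, and set
\[
D_i=D(P_i),\qquad s_i=g_{P_i}-\E_R[e^{g_{P_i}}-1],\qquad f_i=\ln\frac{1+e^{s_i}}2 .
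\]
The gradient of $D$ at $P_i$ is $g_{P_i}$, so $\E_P[s_i]\ge D_i$ for all $P\in\mathcal B_i$. Since $0\le\E_R[e^{g_{P_i}}]\le2$, we have $|s_i|\le2t$, and hence $D_i\le2t$. By Lemma~\ref{lem:clip}(a),
\[
\E_{P_i}[s_i^2]\le3tD_i+D_i^2\le5tD_i .
\]
Also $\E_R[e^{s_i}]\le1$, because $ye^{1-y}\le1$ for all $y$. It follows that
\[
\E_R[e^{f_i}]\le1,\qquad f_i\ge s_i/2,\qquad f_i\ge-1,\qquad |f_i|\le|s_i|\le2t .
\]
Let $\psi(y)=y-y^2/(2t)$, and define
\[
T=\max_i\max_{a\in[0,1]}\Eh[\psi(af_i)]\ge0,\qquad S=320\,T+64\,(K/m+t\delta^2).
\]

(a) We have $T\le\max_i(\Eh f_i)_+$, so $\E_{R^m}[e^{mT}]\le1+e^K$. By Jensen's inequality, $\E_{R^m}[T]\le2K/m$.

(b) Let $P\in\mathcal B_i$, so that $h(P,P_i)\le2\delta$. From $P\le2P_i+2(\sqrt P-\sqrt{P_i})^2$ we get $\E_P[f_i^2]\le10tD_i+32t^2\delta^2$. Taking $a=1/20$ gives
\[
\E_{P^m}[T]\ge\frac{D_i}{40}-\frac{5D_i+16t\delta^2}{400}=\frac{D_i}{80}-\frac{t\delta^2}{25}.
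\]
By Lemma~\ref{lem:clip}(b), $D(P)\le2D_i+24t\delta^2\le160\,\E_{P^m}[T]+32t\delta^2\le F(P)/2$.

(c) Let $y=af_i$ be the function attaining the maximum in $T$. Optimality in $a$ gives $\Eh[y]\ge\Eh[y^2]/t$, and therefore
\begin{equation}\label{eq:self}
\Eh[y^2]\le2tT .
\end{equation}
Let $T^{(j)}$ be the value of $T$ when the sample $X_j$ is replaced by an independent copy $X_j'$. On $[-1,2t]$ we have $-\frac54y_-\le\psi(y)\le y_+$. Hence $m(T-T^{(j)})\le y_+(X_j)+\frac54y_-(X_j')$. The Efron--Stein inequality~\cite[Theorem~3.1]{BLM13} states that $\Var[T]\le\sum_j\E[(T-T^{(j)})_+^2]$, so
\[
m\Var[T]\le\E\bigl[\,2\,\Eh[y^2]+4\,\E_P[y_-^2]\,\bigr].
\]
To bound the last term, let $w_i=(f_i)_-^2\in[0,1]$ and $\Delta=\max_i(\E_Pw_i-2\Eh w_i)_+$. Since $\E_P[e^{-w_i}]\le e^{-\E_Pw_i/2}$, we have $\E[e^{m\Delta/2}]\le1+e^K$, and so $\E[\Delta]\le4K/m$. As $a\le1$, we have $\E_P[y_-^2]\le2\Eh[y^2]+\Delta$. With~\eqref{eq:self} this gives $m\Var[T]\le20t\,\E[T]+16K/m$, which implies (c).
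\end{proof}

For a candidate reference $Q$, define the \emph{potential} and the \emph{test statistic}
\[
\Phi=F-D,\qquad W=S-\Eh[g_Q]+\E_R[e^{g_Q}-1].
\]
On $\C$ we have $\Phi\ge F/2\ge D\ge0$. By Lemmas~\ref{lem:clip}(a) and~\ref{lem:barrier}(c), every $P\in\C$ satisfies
\begin{equation}\label{eq:W}
\E_{P^m}[W]=\Phi(P)+B(P,Q),\qquad \Var_{P^m}[W]=O\bigl(t\,\E_{P^m}[W]/m\bigr).
\end{equation}

\subsection{Identity Testing Algorithm}

We now prove Theorem~\ref{thm:main}(i).

\paragraph{Parameters}
Let $A=1408$, and let $C$ be a large absolute constant. Set
\[
\lambda=\frac{\min\{r^2,\ \sqrt K\eps^2,\ K^{1/3}\eps^{4/3}\}}{56A},\qquad
m=\Bigl\lceil\frac K\lambda+C\,\frac{\lambda+\lambda^2}{\eps^4}\Bigr\rceil,\qquad
t_j=96A\max(1,\lambda)\,8^j .
\]
This $m$ is of the order claimed, and $\lambda\ge\eps^2/(56A)$. Let $J\ge0$ be the least index with $t_J\ge48A\lambda/\eps$. Then $t_J=O(\lambda/\eps^2)$. So for $\delta=c_0\eps$ with $c_0$ small enough, $t_j\delta^2\le\lambda$ for all $j\le J$. By Lemma~\ref{lem:barrier}(a), a barrier at any of these levels is at most $A\lambda$ at its center. Finally, let $\eta=\min\{4^{-J}\lambda,\eps^2/256\}$.

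\begin{framed}
\noindent\textbf{Choosing the reference.} Start from the given $Q_0$. For $j=0,\dots,J$:
\begin{itemize}
\item Let $\Phi_j$ be the potential with center $Q_j$ and level $t_j$.
\item Let $\Psi_j=\sum_{i\le j}4^{-i}\Phi_i$ and $\mu_j=\inf_{\C}\Psi_j$. Choose $Q_{j+1}\in\C$ with $\Psi_j(Q_{j+1})\le\mu_j+\eta$.
\end{itemize}
Output $Q=Q_{J+1}$.

\medskip
\noindent\textbf{Testing identity to $Q$.} Draw $m$ samples.
\begin{itemize}
\item For each $j$, compute the statistic $W_j$ for $Q$ with center $Q_j$ and level $t_j$. Let $Z=\sum_{j\le J}4^{-j}W_j$.
\item Return \textsf{reject} if $Z>\Psi_J(Q)+\eps^2/512$. Otherwise return \textsf{accept}.
\end{itemize}
\end{framed}

We write $D_j$, $B_j$ and $\mathcal G_j=\mathcal G_j(Q)$ for the other objects with center $Q_j$ and level $t_j$. We set $\Psi_{-1}=0$ and $\mu_{-1}=0$.

\paragraph{Proof of Correctness}
We first show that $Q$ is near all the centers.

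\begin{lemma}\label{lem:near}
For $0\le j\le J$ we have $\Psi_J(Q)\le\mu_{j-1}+2A\lambda4^{-j}$ and $D_j(Q)\le2A\lambda$. Moreover, $\rho(Q,Q_0)\le r^2$.
\end{lemma}

\begin{proof}
For each $i\le J$,
\[
\mu_i\le\Psi_i(Q_i)\le\mu_{i-1}+\eta+A\lambda4^{-i}\le\mu_{i-1}+(A+1)\lambda4^{-i}.
\]
Summing over $j\le i\le J$ and using $\Psi_J(Q)\le\mu_J+\eta$ gives the first claim. The potentials are nonnegative on $\C$, so $\Psi_J(Q)\ge\mu_{j-1}+4^{-j}\Phi_j(Q)$. Hence $D_j(Q)\le\Phi_j(Q)\le2A\lambda$. Since $2A\lambda\le t_0/48$, Lemma~\ref{lem:clip}(d) gives $\rho(Q,Q_0)\le56A\lambda\le r^2$.
\end{proof}

By~\eqref{eq:W}, $\E_{Q^m}[Z]=\Psi_J(Q)$. For $P\in\C$, let $\Gamma(P)=\E_{P^m}[Z]-\Psi_J(Q)$.

\begin{lemma}[Expectation]\label{lem:gap}
If $P\in\C$ and $\dtv(P,Q)>\eps$, then $\Gamma(P)\ge\eps^2/256$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:clip}(c) and~\ref{lem:near}, $Q(\Omega\setminus\mathcal G_j)\le24A\lambda/t_j$. This is at most $8^{-j}/4$, and for $j=J$ it is at most $\eps/2$. So the sets $E_j=\mathcal G_j\setminus\bigcup_{i<j}\mathcal G_i$ satisfy $Q(E_j)\le2\cdot8^{-j}$, and together they cover all but $\eps/2$ of the mass of $Q$.

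Where $Q>P$ we have $P+Q\le2Q$. By Lemma~\ref{lem:clip}(c) and two applications of Cauchy--Schwarz,
\[
\frac\eps2\le\sum_j\sum_{E_j}(Q-P)_+\le\sum_j\sqrt{8\,Q(E_j)\,B_j(P,Q)}\le4\sqrt2\,\Bigl(\sum_j4^{-j}B_j(P,Q)\Bigr)^{1/2}.
\]
Therefore $\Gamma(P)=\Psi_J(P)-\Psi_J(Q)+\sum_j4^{-j}B_j(P,Q)\ge-\eta+\eps^2/128$.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
If $P\in\C$ and $\Gamma(P)\ge0$, then $\Var_{P^m}[Z]=O\bigl((t_0\lambda+t_J\Gamma(P))/m\bigr)$.
\end{lemma}

\begin{proof}
Let $e_j=\E_{P^m}[W_j]$, so that $e_j\ge\Phi_j(P)\ge0$. Then $\E_{P^m}[Z]\ge\mu_{j-1}+4^{-j}e_j$, and Lemma~\ref{lem:near} gives $e_j\le2A\lambda+4^j\Gamma(P)$. By~\eqref{eq:W} and the triangle inequality for standard deviations,
\[
\sqrt{m\Var[Z]}=O\Bigl(\sum_j4^{-j}\sqrt{t_je_j}\Bigr)=O\Bigl(\sum_j2^{-j/2}\sqrt{t_0\lambda}+\sum_j\sqrt{2^jt_0\Gamma(P)}\Bigr).
\]
Both sums are geometric, and $2^Jt_0\le t_J$.
\end{proof}

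We have $t_0\lambda=O(\lambda+\lambda^2)$ and $t_J=O(\lambda/\eps^2)$. By the choice of $m$, the variance in Lemma~\ref{lem:var} is $O(\eps^4+\eps^2\Gamma(P))/C$.

\emph{Completeness.} If $P=Q$, then $\Gamma(P)=0$. An error requires $Z$ to exceed its mean by $\eps^2/512$.

\emph{Soundness.} If $\dtv(P,Q)>\eps$, then $\Gamma(P)\ge\eps^2/256$. An error requires $Z$ to fall below its mean by $\Gamma(P)/2$.

In both cases Chebyshev's inequality bounds the error probability by $O(1/C)$. This proves Theorem~\ref{thm:main}(i).

\paragraph{Hellinger Distance}
For part~(ii), run the same construction with $J=0$ and
\[
\lambda=\frac{\min\{r^2,K^{1/3}\eps^2\}}{56A},\qquad t_0=\frac{2400A\lambda}{\eps^2},\qquad m=\Bigl\lceil\frac K\lambda+C\,\frac{\lambda^2}{\eps^6}\Bigr\rceil .
\]
Here $t_0\ge\max(2,96A\lambda)$, and $t_0\delta^2\le\lambda$ for small $c_0$. So Lemmas~\ref{lem:near} and~\ref{lem:var} remain valid, and the variance is again $O(\eps^4+\eps^2\Gamma(P))/C$.

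Now $Q(\Omega\setminus\mathcal G_0)\le\eps^2/100$. We count how many of $O(1/\eps^2)$ further samples fall outside $\mathcal G_0$. With error probability at most $1/10$, this accepts $Q$ and rejects any $P$ with $P(\Omega\setminus\mathcal G_0)\ge\eps^2/4$. Any other $P\in\C$ with $h(P,Q)>\eps$ has $\sum_{\mathcal G_0}(\sqrt P-\sqrt Q)^2\ge\eps^2/2$. Then $B_0(P,Q)\ge\eps^2/8$, so $\Gamma(P)\ge\eps^2/256$, and we conclude as before. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Sample Complexity Lower Bound}

We prove Theorem~\ref{thm:lower} by giving one class for each term. To show that $Q$ is not $(m,\eps)$-testable, it suffices to find a random $\eps$-far $P\in\C$ with $\dtv(Q^m,\E[P^m])<1/3$.

We use the standard family of noisy parities. Let $U$ be uniform on $\{0,1\}^q$, and let $0<\theta\le1$. For nonzero $a\in\{0,1\}^q$, let $\pi_a(x)=2^{-q}(1+\theta(-1)^{a\cdot x})$. Then $\dtv(\pi_a,U)=\theta/2$. For uniformly random $a$, orthogonality of characters gives
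\[
\chi^2\bigl(\E[\pi_a^m]\,\big\|\,U^m\bigr)=\frac{(1+\theta^2)^m-1}{2^q-1}.
\]
By convexity, $e^{q/50}-1\le(2^q-1)/(50\ln2)$. Hence
\begin{equation}\label{eq:parity}
\dtv(\E[\pi_a^m],U^m)\le1/10\qquad\text{whenever }m\theta^2\le q/50 .
\end{equation}

\paragraph{The Term $K/r^2$}
Let $q=\lfloor K\rfloor$, $k=\lceil9r^2\rceil$ and $\theta^2=9r^2/k$. The class consists of $Q_0=U^k$ and all the $\pi_a^k$. We have $\rho(\pi_a^k,Q_0)\ge k\theta^2/4>r^2$, so the only admissible reference is $Q_0$. Since $\theta\ge\min(3r,1/\sqrt2)$, every other member is $\eps$-far from it. By~\eqref{eq:parity} applied to $mk$ samples, testing requires $9mr^2>q/50$.

\paragraph{The Term $\sqrt K/\eps^2$}
Let $s=\lfloor\sqrt K\rfloor$. Take all product distributions on $\{\pm1\}^{s\times s}$ whose coordinates have means $\pm\theta$. Given any member $Q$, obtain $P$ by flipping the sign of one uniformly random mean in each row.

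For $\theta\sqrt s\le1/2$, the distance between $s$ coins of mean $\theta$ and $s$ coins of mean $-\theta$ is $\Omega(\theta\sqrt s)$. (Compare the expectations of $\sin(\sum_i x_i/\sqrt s)$.) So $P$ is $\eps$-far from $Q$ for some $\theta=O(\eps/\sqrt s)$. One flipped coin has $\chi^2$-divergence at most $6\theta^2$, and two independent choices of $P$ agree in a given row with probability $1/s$. Thus
\[
1+\chi^2\bigl(\E[P^m]\,\big\|\,Q^m\bigr)\le\Bigl(1+\frac{e^{6m\theta^2}-1}s\Bigr)^s\le\exp\bigl(e^{6m\theta^2}-1\bigr).
\]
Testing therefore requires $m=\Omega(1/\theta^2)=\Omega(\sqrt K/\eps^2)$.

\paragraph{The Term $K^{2/3}/\eps^{4/3}$}
We want each member to be able to acquire a new hidden parity without being noticed. Since the class is finite, it must also lose old parities. We arrange for them to fade out slowly.

Fix an integer $m\ge1/\eps^2$, and let $\theta=3\eps$, $q=\lceil50m\theta^2\rceil$ and $N=\lceil50\sqrt m\rceil$. Let $w_k=\frac2N\sin^2(\pi k/N)$, so that $w_0=w_N=0$ and $\sum_{k<N}w_k=1$. (This is the sine window, familiar for instance from optimal clocks~\cite{BDM99}.)

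A member of the class is specified by a time $\tau\in\mathbb Z_N$ and nonzero vectors $a_j\in\{0,1\}^q$ for $j\in\mathbb Z_N$. A sample consists of a label in $\mathbb Z_N$ and $N$ blocks of $q$ bits, indexed by $\mathbb Z_N$. It is generated as follows.
\begin{itemize}
\item Draw $k\in\{0,\dots,N-1\}$ with probability $w_k$, and output the label $\tau-k$.
\item Draw the blocks independently. Block $j$ has law $\pi_{a_j}$ if it is one of the $k$ blocks $\tau-k+1,\dots,\tau$, and law $U$ otherwise.
\end{itemize}
The logarithm of the number of members is at most $\ln N+Nq=O(m^{3/2}\eps^2)$.

Let $Q$ be any member. Obtain $P$ by advancing the time to $\tau+1$ and redrawing $a_{\tau+1}$ uniformly. Under $Q$, block $\tau+1$ is uniform and independent of the rest of the sample. Under $P$ it has law $\pi_{a_{\tau+1}}$ and is again independent of the rest, because $w_0=0$. Hence $\dtv(P,Q)\ge\theta/2>\eps$.

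Let $Q'$ and $P'$ be the laws of the rest of the sample. Neither depends on $a_{\tau+1}$. They give the label $\tau-k$ probabilities $w_k$ and $w_{k+1}$ respectively, and they agree conditionally on the label. So
\[
h^2(P',Q')=\sum_{k<N}\bigl(\sqrt{w_{k+1}}-\sqrt{w_k}\bigr)^2\le\frac{2\pi^2}{N^2}\le\frac1{100m}.
\]
Together with~\eqref{eq:parity}, this gives $\dtv(Q^m,\E[P^m])\le1/5$. Choosing $m=\lfloor c(K/\eps^2)^{2/3}\rfloor$ for a small constant $c$ proves the bound. If this $m$ is below $1/\eps^2$, the previous term already dominates.

\paragraph{Hellinger Distance}
The lower bounds above also hold for $h$, since $h\ge\dtv$. It remains to obtain $K^{2/3}/\eps^2$ for large $K$. Take the last class with accuracy $\eps_0$ and sample size $m_0=\Omega(K^{2/3})$. Give each member weight $\alpha=\eps^2/\eps_0^2$, and put the remaining mass on one new point. This multiplies $h$ by $\sqrt\alpha$. If $m\le m_0/(10\alpha)$, then with probability at least $9/10$ at most $m_0$ samples avoid the new point. The distance between the two laws of the samples is then at most $1/5+1/10<1/3$. This completes the proof of Theorem~\ref{thm:lower}.\qed

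\section{Testing Identity to the Maximum Likelihood Estimate}\label{sec:mle}

This section proves Theorem~\ref{thm:mle}. For $Q\in\C$, let
\[
\mathcal M_Q=\{y\in\Omega^m:\ Q^m(y)\ge P^m(y)\text{ for all }P\in\C\}.
\]
By definition, $Q_0^m(\mathcal M_Q)\le Q^m(\mathcal M_Q)$. By a union bound, with probability at least $1-e^{-K}$ every maximum likelihood estimate $Q$ satisfies
\begin{equation}\label{eq:cell}
Q^m(\mathcal M_Q)\ge e^{-2K}.
\end{equation}
It remains to construct a tester for any $Q$ that satisfies~\eqref{eq:cell}. Let $\nu$ be $Q^m$ conditioned on $\mathcal M_Q$.

\begin{framed}
\noindent\textbf{Input:} samples $X=(X_1,\dots,X_m)$.
\begin{enumerate}
\item Return \textsf{reject} if some $P\in\C$ with $h^2(P,Q)\ge8K/m$ has $P^m(X)\ge Q^m(X)$.
\item For $i=1,\dots,m$, construct $Y_i$ as follows.
\begin{itemize}
\item Let $\nu_i$ be the law under $\nu$ of coordinate $i$, given that the earlier coordinates are $Y_1,\dots,Y_{i-1}$.
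\item Put $k_i=\KL(\nu_i\|Q)$, $u_i=\nu_i/Q-1$ and $v_i=\min(u_i,1)$.
\item With probability $1-(u_i)_-(X_i)$, set $Y_i=X_i$. Otherwise draw $Y_i$ from the distribution proportional to $Q\cdot(u_i)_+$.
\end{itemize}
\item Let $V=\sum_i\bigl(v_i(X_i)-\E_Q[v_i]\bigr)$. Return \textsf{reject} if $\sum_ik_i>40K$ or $V<-11\sqrt K$. Otherwise return \textsf{accept}.
\end{enumerate}
\end{framed}

Whatever the input, $\nu_i(Y_i)>0$ almost surely, and so $Y\in\mathcal M_Q$. The inequality $(1+u)\ln(1+u)-u\ge\frac13\min(u^2,|u|)$ gives
\begin{equation}\label{eq:uv}
\E_Q[v_i^2]\le3k_i,\qquad \E_Q|u_i-v_i|\le3k_i .
\end{equation}

\paragraph{Completeness}
The likelihood ratio test between $P$ and $Q$ has both error probabilities at most $e^{-mh^2(P,Q)/2}$. So Step~1 rejects $Q$ with probability at most $e^{-3K}<1/20$.

If $X\sim Q^m$, then $Y\sim\nu$. By the chain rule, $\E\sum_ik_i=\KL(\nu\|Q^m)\le2K$. Also $V$ is a sum of martingale differences, so $\E[V^2]\le6K$ by~\eqref{eq:uv}. By the inequalities of Markov and Chebyshev, Step~3 rejects with probability at most $1/10$.

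\paragraph{Soundness}
Let $P\in\C$ have $h=h(P,Q)>\eps$. If $h^2\ge8K/m$, Step~1 rejects with probability at least $1-e^{-4K}$. So assume that $h^2<8K/m$, and put $b=10\Lambda h\ln m$. The assumption on $m$ gives
\begin{equation}\label{eq:small}
\sqrt K\le mh^2/C,\qquad bK\le10mh^2/C,\qquad b\le80/C .
\end{equation}
In particular $\Lambda h\le1/2$, so the regularity condition applies to $\ell=\ln(P/Q)$.

\emph{Truncation.} By Markov's inequality, $Q(|\ell|>b)\le2m^{-10}$. Since $\E_Q[e^{2\ell}]\le2$, Cauchy--Schwarz gives $P(|\ell|>b)\le2m^{-5}$. Clip $\ell$ to $[-b,b]$ and add a normalizing constant, which is $O(m^{-5})$, to obtain $\tilde\ell$ such that $\tilde P=Qe^{\tilde\ell}$ is a distribution. Then $\dtv(P,\tilde P)=O(m^{-5})$. It suffices to show that the tester rejects $\tilde P$ with probability at least $9/10$.

Write $\tilde P=Q(1+z)$ and $\sigma^2=\E_Q[z^2]$. Since $h\ge m^{-1/2}$, for large $C$ we have
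\[
|z|\le2b,\qquad |\tilde\ell-z|\le2b|z|,\qquad \sigma\ge h(\tilde P,Q)\ge h/2 .
\]
Let $\zeta=(|\ell|-b)_+$. Because $Y\in\mathcal M_Q$, we have $\sum_i\ell(Y_i)\le0$. Hence
\begin{equation}\label{eq:forced}
\sum_i\tilde\ell(Y_i)\le1+\sum_i\zeta(Y_i).
\end{equation}

\emph{One step.} Condition on everything before step $i$. When $X_i\sim\tilde P$, the law of $Y_i$ is
\[
\nu_i'=\tilde P\,(1-(u_i)_-)+\kappa\,Q\,(u_i)_+,\qquad \kappa=\frac{\E_{\tilde P}[(u_i)_-]}{\E_Q[(u_i)_-]}\in[1-2b,1+2b],
\]
where $\kappa=1$ if $u_i\equiv0$. Thus $|\nu_i'-\tilde P-Qu_i|\le2bQ|u_i|$ and $\nu_i'\le2\nu_i$. By~\eqref{eq:uv},
\[
\E_Q[u_iz]=\E_Q[v_iz]+O(bk_i),\qquad \E_Q|u_iz|=O(\sigma^2+k_i).
\]
Since $\E_{\tilde P}[\tilde\ell]=\KL(\tilde P\|Q)\ge\sigma^2/3$, we obtain
\[
\E_{\nu_i'}[\tilde\ell]\ \ge\ \frac{\sigma^2}3+\E_Q[u_iz]-O(b)\,\E_Q|u_iz|\ \ge\ \frac{\sigma^2}4+\E_Q[v_iz]-O(bk_i).
\]
The quantity $\E_Q[v_iz]$ is exactly the conditional mean of the $i$-th term of $V$. So
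\[
\xi_i=\tilde\ell(Y_i)-\bigl(v_i(X_i)-\E_Q[v_i]\bigr)
\]
has conditional mean at least $\sigma^2/4-O(bk_i)$. Its conditional variance is $O(\sigma^2+k_i)$, by~\eqref{eq:uv} and the bound $\nu_i\le Q\,(2+u_i-v_i)$. Finally, the variational formula for KL divergence gives
\[
\E_{\nu_i'}[\zeta]\le2\Lambda h\bigl(k_i+\ln\E_Q[e^{\zeta/(\Lambda h)}]\bigr)\le2\Lambda h\,(k_i+2m^{-10})\le b\,(k_i+1/m).
\]

\emph{Summing the steps.} Stop before the first step $i$ with $k_1+\dots+k_i>40K$. This is a stopping time, since $k_i$ is determined before step $i$. If the process is stopped, the tester rejects. Apply Chebyshev's inequality to the stopped martingale part of $\sum_i\xi_i$, and Markov's inequality to the stopped sum of the $\zeta(Y_i)$. With probability at least $9/10$, either the process is stopped, or
\[
\sum_i\xi_i\ge\frac{m\sigma^2}4-O\bigl(bK+\sqrt{m\sigma^2+K}\bigr)\qquad\text{and}\qquad\sum_i\zeta(Y_i)=O(bK).
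\]
In the second case, \eqref{eq:forced} gives
\[
V=\sum_i\tilde\ell(Y_i)-\sum_i\xi_i\le-\frac{m\sigma^2}4+O\bigl(bK+\sqrt{m\sigma^2+K}\bigr).
\]
By~\eqref{eq:small} and $\sigma\ge h/2$, this is less than $-11\sqrt K$ when $C$ is large. The tester rejects, and Theorem~\ref{thm:mle} is proved.\qed

\begin{remark}
Theorem~\ref{thm:mle} is false without a regularity assumption. Let $m\ge10$, $\theta=3\eps\le1$, $q=\lceil50m\theta^2\rceil$ and $M=201m^22^q$. Let $U_M$ be uniform on $[M]$, and let $\omega_j$ be $U_M$ mixed with a point mass of weight $m^{-2}$ at $j$. The class consists of $U_M\otimes U$, all $U_M\otimes\pi_a$ and all $\omega_j\otimes U$. It has $K=O(m\eps^2+\log m)$.

Draw $m$ samples from $U_M\otimes U$. Some $\omega_j\otimes U$ has likelihood ratio at least $M/(2m^2)$. By Markov's inequality, with probability $0.99$ every parity has likelihood ratio at most $100\cdot2^q$. The estimate is then one of the $\omega_j\otimes U$, and by~\eqref{eq:parity} it is not $(m,\eps)$-testable. When $m\eps^2\ge\log m$, this $m$ is of the order of the learning bound $K/\eps^2$.
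\end{remark}

\section{Applications to Bayes Nets}\label{sec:bn}

\begin{proof}[Proof of Corollary~\ref{cor:bn}]
There are at most $(n+1)^{dn}$ DAGs of in-degree at most $d$, and each has at most $2^dn$ table entries. Round $\arcsin\sqrt p$, for each entry $p$, to a grid of width $\delta/\sqrt n$. This moves each conditional distribution by at most $\delta/\sqrt n$ in $h$.

Summing out the nodes in reverse topological order shows that a net $P$ and its rounding $P'$ satisfy
\[
\sum_x\sqrt{P(x)P'(x)}\ge\Bigl(1-\frac{\delta^2}{2n}\Bigr)^n\ge1-\frac{\delta^2}2 .
\]
So $h(P,P')\le\delta$, and taking marginals does not increase $h$. The entropy at scale $c_0\eps$ is therefore $O(2^dn\log(2n/\eps))$. Apply Theorem~\ref{thm:main}(i) with $r^2=\gamma^2n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
The bound on $K$ follows by counting, so we only check regularity. Constants may depend on $c$ and $d$.

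Any two members $P,Q$ are Bayes nets on a common DAG of bounded in-degree, with table entries bounded away from $0$ and $1$. For a common order, take the union of the two graphs. For in-degree one, we use the result of Daskalakis and Pan~\cite{DP17} that any two tree-structured distributions factorize over a common DAG of in-degree at most $5$. The new entries lie in $[c^6,1-c^6]$, because every assignment to $k$ nodes has probability at least $c^k$.

Let $\delta_i$ be the largest difference between corresponding table entries of node $i$ in the common DAG, and let $\sigma^2=\sum_i\delta_i^2$. Under $Q$, the function $\ell=\ln(P/Q)$ is the sum of a martingale with increments $O(\delta_i)$ and a term of absolute value $O(\sigma^2)$. For $\sigma\le1$, Azuma's inequality gives $\E_Q\exp(|\ell|/(C'\sigma))\le2$ for some constant $C'$. It therefore suffices to prove that $h(P,Q)=\Omega(\min(\sigma,1))$.

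Every parental configuration has probability $\Omega(1)$. So the chain rule and Pinsker's inequality give $\KL(Q\|P)=\Omega(\sigma^2)$. On the other hand, $e^y-1-y=O((e^{y/2}-1)^2+y^4)$ for all real $y$. For $\sigma\le1$, taking $y=\ell$ and averaging under $Q$ gives $\KL(Q\|P)=O(h^2(P,Q)+\sigma^4)$. Hence $h(P,Q)=\Omega(\sigma)$ whenever $\sigma$ is at most a small constant $\sigma_0$.

Now suppose that $\sigma>\sigma_0$. If some $\delta_i$ exceeds $\sigma_0/2$, the marginals on node $i$ and its parents are $\Omega(1)$ apart. Otherwise some initial segment of the nodes, in topological order, has its own value of $\sigma$ in $[\sigma_0/2,\sigma_0]$, and the previous paragraph applies to the marginals on that segment. In both cases $h(P,Q)=\Omega(1)$.
\end{proof}

\end{document}
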